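# Uniform approximation of convex stochastic optimization problems with non-nested measurability constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the problems

$$\min\ \mathbb E\,[j(\xi,u_1,\dots,u_N)],\qquad u_i\ \ \mathcal B^i\text{-measurable},$$

where the σ-fields need not be nested. The cost $j$ takes values in $[0,1]$, is 1-Lipschitz in $\xi$, and is continuous and convex on a product of compact convex sets of arbitrary finite dimension. We give a necessary and sufficient condition for finite scenario models to approximate the optimal values uniformly in $j$. Under this condition, every approximation in which $\xi_n$ converges in probability and each $\mathcal B^i_n$ Kudo converges is uniform. For a finite-dimensional noise with a density, the condition holds when each signal is linear or is a nondegenerate scalar $C^1$ function, but scalar signals may require $e^{c/\varepsilon}$ scenarios for accuracy $\varepsilon$. With two agents and two-dimensional signals it can fail: for every $\eta>0$ there is an example in which all finite models have error at least $1/2-\eta$.

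## 1 Introduction

A stochastic program is solved by replacing its noise and its information with finitely many scenarios. The scenarios are usually generated once, without reference to the cost, and then used for many problems. This practice is justified when information is a filtration. The nested distance bounds the error simultaneously for all costs that are convex in the decisions and Lipschitz in the noise, whatever the number of decision variables, and finite trees are dense for that distance [1,16,17].

Information is no longer a filtration when decisions are taken by several agents, or by one agent with limited memory. The problem is then

$$V_j(X)\stackrel{\rm def}{=}\inf\big\{\mathbb E\,[j(\xi,u_1,\dots,u_N)]\ :\ u_i \text{ is }\mathcal B^i\text{-measurable}\big\},\tag{1}$$

where the model $X$ consists of $\xi$ and of arbitrary σ-fields $\mathcal B^1,\dots,\mathcal B^N$. Chancelier and the SOWG [4] gave conditions under which, for one σ-field and a fixed convex cost, the noise and the σ-field can be approximated independently; see also [3]. We ask when such approximations come with an error bound that does not depend on the problem, and whether any finite model does.

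Throughout, costs take values in $[0,1]$, are 1-Lipschitz in the noise, and are convex on a product of compact convex decision sets of unrestricted finite dimension. Let $e_K(X)$ be the smallest worst-case error on optimal values that can be obtained with $K$ scenarios. We prove the following.

- For every model, $e_K(X)\to0$ if and only if $X$ can be *blurred*. This means that the state can be perturbed by an absolutely continuous noise which hardly changes $\xi$ or the law of the state, in such a way that each perturbed signal is nearly a garbling of the same agent's signal. In that case all approximations of the kind considered in [4] converge uniformly in the cost (Theorem 1).
- If the noise has a density in dimension $d$, and each signal is linear or is a nondegenerate scalar $C^1$ function, then $e_K\to0$. With compact support and some more regularity, $e_K=O(1/\log K)$, and $e_K=O(K^{-1/(2d)})$ if all signals are linear (Theorem 2).
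- The rate $1/\log K$ is exact for a model with two scalar signals. For every $\eta>0$, there is a model with two signals on the two-dimensional torus such that $e_K\ge 1/2-\eta$ for all $K$ (Theorem 3). There, no finite model does appreciably better in the worst case than answering $1/2$ without reading the problem.
- Suppose that one agent observes the other's signal through one of finitely many diffeomorphisms, including the identity. If these are affine, or if $d\le2$, then $e_K\to0$ exactly when their derivatives preserve a field of probability measures on flags (Theorem 4). For toral automorphisms, this means that they generate a virtually solvable group.

The positive results do not cover hard constraints coupling different agents. They also need convexity, even for linear signals (Proposition 7).

For a fixed team problem, convergence of quantized models is proved in [18], and continuity in the information structure is studied in [8]. Comparing information structures through optimal values goes back to Blackwell and Le Cam [11]. Garblings that transmit no information between agents are used for this purpose in [12], and Propositions 1 and 3 adapt these ideas. The closest uniform result is that of Gensbittel, Pęski and Renault [6]. They define a value-based distance for zero-sum games and identify its topology near structures with countably many signals. Such structures can always be blurred, so the obstruction studied here does not arise for them.

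Three ideas come from ergodic theory. Blurring is an analogue, for σ-fields, of the weak compactness of group actions introduced by Ozawa and Popa [15]. The use of small displacements in Theorem 3 comes from the proofs of relative property (T) and of Margulis's expander construction [2,9,13]. Invariant measures on flags are a classical expression of amenability [21].

Section 2 fixes notations and Section 3 defines blurring. Section 4 establishes two inequalities and combines them into the general criterion. Section 5 applies the criterion to smooth signals.

## 2 Definitions and notations

Probability spaces are standard. For probability measures, $\|P-Q\|\stackrel{\rm def}{=}\sup_A|P(A)-Q(A)|$, and $fP$ is the image of $P$ under a map $f$. On $\mathbb R^l$ we put $\rho(z,z')\stackrel{\rm def}{=}\min(1,|z-z'|)$.

A *model* $X$ is a probability space $(T,\mathcal F,\mu)$ with a random variable $\xi:T\to\mathbb R^l$ and sub σ-fields $\mathcal B^1,\dots,\mathcal B^N$. A random variable generating $\mathcal B^i$ is a *signal* of agent $i$. We write $E_i$ for $\mathbb E[\,\cdot\mid\mathcal B^i]$. The model is *finite, with $K$ scenarios*, if $\xi$ and the $\mathcal B^i$ generate a σ-field with at most $K$ atoms. We may then take $T$ finite, with positive weights.

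**Definition 1** *A* problem *consists of nonempty compact convex sets $U_i\subset\mathbb R^{m_i}$ and a continuous function $j:\mathbb R^l\times\prod_iU_i\to[0,1]$, convex in $u$, such that $|j(z,u)-j(z',u)|\le|z-z'|$.*

Its value is (1), with $u_i$ taking values in $U_i$. We set

$$\Delta(X,Y)\stackrel{\rm def}{=}\sup_j|V_j(X)-V_j(Y)|,\qquad e_K(X)\stackrel{\rm def}{=}\inf_Y\Delta(X,Y),\qquad e_\infty(X)\stackrel{\rm def}{=}\inf_Ke_K(X).$$

The supremum is over all problems. The infimum defining $e_K$ is over all models with $K$ scenarios, however they are constructed.

We write $X_n\to X$ if the models are defined on the same space, $\xi_n\to\xi$ in probability, and each $\mathcal B^i_n$ Kudo converges to $\mathcal B^i$ [10]. The last condition means that $E_{i,n}f\to E_if$ in $L^1$ for all $f\in L^1$.

A *quantization* is such a sequence built from finite σ-fields $\mathcal B^i_n\uparrow\mathcal B^i$ and $\mathcal F_n\uparrow\mathcal F$, with $\mathcal B^i_n\subset\mathcal F_n$ and $\xi_n$ $\mathcal F_n$-measurable. Quantizations always exist. Whenever $\mathcal B^i_n\subset\mathcal B^i$ for all $i$, we have

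$$V_j(X)\le V_j(X_n)+\mathbb E\,\rho(\xi,\xi_n).\tag{2}$$

*Remark 1* If $X_n\to X$, then $V_j(X_n)\to V_j(X)$ for each fixed problem, by the argument of [4]. The strategies $E_{i,n}u_i$ give one inequality. For the other, weak $L^2$ limits of strategies admissible for $X_n$ are admissible for $X$, and the cost is weakly lower semicontinuous. Only uniformity is at stake.

## 3 Transitions and blurring

A *transition* from $X$ to a model $X'$ is a function $h\ge0$ on $T\times T'$ with $\int h(t,t')\,\mu'(dt')=1$ for almost every $t$. Let $(t,t')$ have the law $h\cdot(\mu\otimes\mu')$, and let $s_i'$ be the signal of agent $i$ at $t'$. We put

$$\beta_i(h)\stackrel{\rm def}{=}\mathbb E\,\big\|\mathrm{Law}(s_i'\mid t)-\mathrm{Law}(s_i'\mid\mathcal B^i)\big\|=\tfrac12\big\|\big((I-E_i)\otimes E_i'\big)h\big\|_{L^1(\mu\otimes\mu')}.$$

This measures what $s_i'$ reveals about $t$ beyond $\mathcal B^i$. Conditioning contracts total variation, so every $\mathcal B^i$-measurable probability kernel $\kappa$ satisfies

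$$\beta_i(h)\le2\,\mathbb E\,\|\mathrm{Law}(s_i'\mid t)-\kappa(t)\|.\tag{3}$$

**Definition 2** *The* error *of a transition is*

$$\operatorname{err}(h)\stackrel{\rm def}{=}\|\mathrm{Law}(t')-\mu'\|+\mathbb E\,\rho\big(\xi(t),\xi'(t')\big)+\sum_{i=1}^N\beta_i(h).$$

*We denote by $b(X)$ the infimum of the errors of the transitions from $X$ to itself. The model* can be blurred *if $b(X)=0$.*

A transition has a density, so the choice $t'=t$ is excluded on an atomless space.

## 4 Propositions

**Proposition 1** *Let $h$ be a transition from $X$ to $X'$. For any problem and any strategy $u'$ admissible for $X'$, the strategy $u_i\stackrel{\rm def}{=}\mathbb E[u_i'(t')\mid\mathcal B^i]$ is admissible for $X$, and*

$$\int j(\xi,u)\,d\mu\le\int j(\xi',u')\,d\mu'+\operatorname{err}(h).$$

*In particular $V_j(X)\le V_j(X')+\operatorname{err}(h)$.*

Proof: Since $U_i$ is compact and convex, $u_i\in U_i$. Fix $t$. Let $\varepsilon_i(t)$ be the distance between the law of $u_i'(t')$ given $t$ and its law given $\mathcal B^i$. Then $\mathbb E\,\varepsilon_i\le\beta_i(h)$.

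Draw $t'$ given $t$, and apply a maximal coupling to each coordinate of $u'(t')$. This gives a random vector $w\in\prod_iU_i$ such that each $w_i$ has the second law, and $w=u'(t')$ with probability at least $1-\sum_i\varepsilon_i(t)$. The mean of $w$ is $u(t)$. By Jensen's inequality and $0\le j\le1$,

$$j(\xi(t),u(t))\le\mathbb E\big[j(\xi(t),u'(t'))\mid t\big]+\sum_i\varepsilon_i(t).$$

Integrate in $t$. Replacing $\xi(t)$ by $\xi'(t')$, and then $\mathrm{Law}(t')$ by $\mu'$, costs at most the other two terms of $\operatorname{err}(h)$. □

### 4.1 Inequality for convergent sequences

**Proposition 2** *If $X_n\to X$, then $\limsup_n\Delta(X_n,X)\le b(X)$.*

Proof: A transition $h$ from $X$ to itself is also a transition from $X_n$ to $X$, and from $X$ to $X_n$. The contractions $E_{i,n}\otimes I$ and $I\otimes E_{i,n}$ converge on product functions, hence strongly on $L^1(\mu\otimes\mu)$. Moreover $\xi_n(t)\to\xi(t)$ and $\xi_n(t')\to\xi(t')$ in probability, because the laws of $t$ and $t'$ are absolutely continuous with respect to $\mu$. Both errors therefore converge to $\operatorname{err}(h)$, and Proposition 1 applies in both directions. □

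### 4.2 Inequality for finite models

We use Fan's minimax theorem [5] in the following form. If $\mathcal C$ is compact and convex, $\mathcal P$ is convex, and $\Phi(c,P)$ is affine in each variable and continuous in $c$, then $\inf_P\max_c\Phi=\max_c\inf_P\Phi$.

**Proposition 3** *Let $X$ be any model and $X'$ a finite model, with $\sup_j\big(V_j(X)-V_j(X')\big)<\varepsilon$. Then there is a transition $h$ from $X$ to $X'$ such that $\mathrm{Law}(t')=\mu'$ and $\operatorname{err}(h)\le(2N+1)\varepsilon$.*

Proof: Let $S_i$ be the finite set of values of $s_i'$, and $S=\prod_iS_i$. Let $\mathcal C$ be the set of functions $c:\mathbb R^l\times S\to[0,1]$ that are 1-Lipschitz in the first variable. It is convex, and it is compact and metrizable for pointwise convergence. For $c\in\mathcal C$ and probability vectors $p_i$ on $S_i$, put

$$j_c(z,p_1,\dots,p_N)\stackrel{\rm def}{=}\min\Big\{\sum_{a\in S}c(z,a)\gamma(a)\ :\ \gamma\text{ has marginals }p_1,\dots,p_N\Big\}.\tag{4}$$

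This function is convex and piecewise linear in $p$, and it defines a problem.

Let $Q$ be the law of $(\xi',s')$ under $\mu'$. The strategy $p_i=\delta_{s_i'}$ gives $V_{j_c}(X')\le\int c\,dQ$.

Let $\mathcal P$ be the set of laws of $(\xi(t),a)$, where $t$ has law $\mu$ and $a$ is drawn from a kernel $\gamma_t$ whose $i$-th marginal $p_i(t)$ is $\mathcal B^i$-measurable for every $i$. This set is convex. A measurable choice of minimizers in (4) gives $\inf_{\mathcal P}\int c\,dP\le V_{j_c}(X)$. Hence

$$\max_{c\in\mathcal C}\ \inf_{P\in\mathcal P}\int c\,d(P-Q)<\varepsilon .$$

By the minimax theorem, a single $P\in\mathcal P$ satisfies $\max_c\int c\,d(P-Q)<\varepsilon$.

Up to additive constants, $\mathcal C$ is the set of 1-Lipschitz functions for the metric $\max(\rho(z,z'),\mathbf 1_{a\ne a'})$. By Kantorovich–Rubinstein duality [20], $P$ and $Q$ have a coupling with mean distance less than $\varepsilon$. Draw $t$ and $t'$ from their conditional laws given the two coupled variables. We obtain a triple $(t,a,t')$ such that $t$ has law $\mu$, $a$ has law $\gamma_t$ given $t$, $t'$ has law $\mu'$, and

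$$\mathbb E\,\rho(\xi(t),\xi'(t'))\le\varepsilon,\qquad\mathbb P(a\ne s')\le\varepsilon.$$

Since $T'$ is finite, $(t,t')$ has a density $h$. Inequality (3) with $\kappa=p_i$ gives $\beta_i(h)\le2\varepsilon$. □

**Proposition 4** *For every model $X$ and every finite model $Y$, we have $b(X)\le(8N+4)\,\Delta(X,Y)$.*

Proof: Let $\varepsilon>\Delta(X,Y)$. Denote the scenarios of $Y$ by $y$, their weights by $\nu(y)$, and their signals by $y_i$. Proposition 3 gives a transition $h$ from $X$ to $Y$, with exact marginals and error at most $(2N+1)\varepsilon$.

To go back, let $(X_n)$ be a quantization of $X$, with the atoms of $\mathcal F_n$ as scenarios. By (2), $\sup_j(V_j(Y)-V_j(X_n))<\varepsilon$ for large $n$. Proposition 3 gives transitions $h_n$ from $Y$ to $X_n$, with exact marginals and error at most $(2N+1)\varepsilon$. View $h_n(y,\cdot)$ as a function on $T$. Since $\sum_y\nu(y)h_n(y,t)=1$, these functions are uniformly bounded. A subsequence therefore converges weakly in $L^2$ to a transition $h'$ from $Y$ to $X$, again with exact marginals.

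The terms involving $\rho$ converge along this subsequence. Since $E_{i,n}\to E_i$ strongly, $(I\otimes E_{i,n})h_n$ converges weakly to $(I\otimes E_i)h'$. Weak lower semicontinuity of the $L^1$ norm then gives $\operatorname{err}(h')\le(2N+1)\varepsilon$.

Now draw $y$ from $t$ with $h$, and then $t'$ from $y$ with $h'$. The pair $(t,t')$ has marginals $\mu$ and density

$$H(t,t')=\sum_y\nu(y)\,h(t,y)\,h'(y,t').$$

We have $\mathrm{Law}(s_i'\mid t)=\sum_y\mathbb P(y\mid t)\,\mathrm{Law}(s_i'\mid y)$. Replacing $\mathrm{Law}(s_i'\mid y)$ by $\mathrm{Law}(s_i'\mid y_i)$ changes this kernel by at most $\beta_i(h')$ in mean. Replacing next $\mathrm{Law}(y_i\mid t)$ by $\mathrm{Law}(y_i\mid\mathcal B^i)$ changes it by at most $\beta_i(h)$. The result is $\mathcal B^i$-measurable, so (3) gives $\beta_i(H)\le2\beta_i(h)+2\beta_i(h')$. With the triangle inequality for $\rho$,

$$\operatorname{err}(H)\le2\operatorname{err}(h)+2\operatorname{err}(h')\le(8N+4)\varepsilon.\qquad\square$$

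### 4.3 Uniform convergence

**Theorem 1** *For every model $X$ and every sequence $X_n\to X$,*

$$\limsup_n\Delta(X_n,X)\le b(X)\le(8N+4)\,e_\infty(X),\qquad\text{and}\qquad e_\infty(X)\le b(X).$$

*In particular the following are equivalent:*

*(i) finite models approximate the values of $X$ uniformly over all problems;*

*(ii) for every sequence $X_n\to X$, the convergence $V_j(X_n)\to V_j(X)$ is uniform over all problems;*

*(iii) $X$ can be blurred.*

Proof: Combine Propositions 2 and 4. The inequality $e_\infty\le b$ and the implication (ii) ⇒ (i) follow by taking a quantization for $(X_n)$. □

*Remark 2* Solutions are approximated too. Suppose that $b(X)=0$ and $X_n\to X$, and let $\varepsilon>0$. For large $n$, the conditional expectations of Proposition 1 turn an optimal strategy for $X_n$ into an $\varepsilon$-optimal strategy for $X$. These linear operators do not depend on the problem.

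*Remark 3* Two familiar classes can be blurred by resampling. Let $\alpha_0$ be a finite partition approximating $\xi$, and let $\alpha_i\subset\mathcal B^i$ be finite partitions. Draw $t'$ from $\mu$ conditioned on the cell of $\alpha=\alpha_0\vee\dots\vee\alpha_N$ that contains $t$. By (3), it is enough that $\alpha$ and $\mathcal B^i$ be nearly conditionally independent, in total variation, given a $\mathcal B^i$-measurable part of $\alpha$.

- If $\mathcal B^1\subset\dots\subset\mathcal B^N$, choose $\alpha_N,\dots,\alpha_1$ in this order, so that $\mathrm{Law}(\alpha_0,\alpha_{i+1},\dots,\alpha_N\mid\mathcal B^i)$ is close in mean to a function of $\alpha_i$. Then condition on $\alpha_1\vee\dots\vee\alpha_i$.
- If the joint law of the signals has a density with respect to the product of its marginals, so does its restriction to each cell of $\alpha_0$. By martingale convergence, choose the $\alpha_i$ so that these densities are close in $L^1$ to functions of $(\alpha_1,\dots,\alpha_N)$. Then condition on $\alpha_i$.

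## 5 Smooth signals

Let $\mathbb T=\mathbb R/\mathbb Z$. A model is *smooth* if the following conditions hold:

- $T=\Omega\times\Theta$, where $\Omega$ is $\mathbb R^d$ or $\mathbb T^d$ and $\Theta$ is finite;
- $\mu$ has a density with respect to the product of Lebesgue and counting measures;
- $\mathcal B^i=\sigma(f_i)$, where $f_i(x,\theta)$ takes values in $\mathbb R^{d_i}$ or $\mathbb T^{d_i}$, is $C^1$ in $x$, and has a surjective derivative $Df_i$ at $\mu$-almost every point.

The signal $f_i$ is *linear* if $Df_i$ depends on neither $x$ nor $\theta$, and *scalar* if $d_i=1$. The joint law of the signals may be singular.

A smooth model is *regular* if the density has compact support and bounded variation, $\xi$ is Lipschitz in $x$, and each $f_i$ is $C^2$ with a surjective derivative everywhere on the support.

### 5.1 Upper bounds

**Proposition 5** *Let $X$ be smooth. Suppose that for each $\varepsilon>0$ there are a kernel $t\mapsto\lambda_t$ of absolutely continuous probability measures on $\mathbb R^d$, and probability kernels $\kappa_i$, such that*

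$$\mathbb E\,\|Df_i(t)\lambda_t-\kappa_i(f_i(t))\|\le\varepsilon\qquad(1\le i\le N).$$

*Then $b(X)=0$.*

Proof: Given $t=(x,\theta)$, draw $v$ from $\lambda_t$. Put $t_r=(x+rv,\theta)$ and let $r\to0$. The shears $(t,v)\mapsto(t_r,v)$ act continuously on $L^1$ of Lebesgue measure, so $\|\mathrm{Law}(t_r)-\mu\|\to0$. By Lusin's theorem, $\xi(t_r)\to\xi(t)$ in probability.

Fix $t$ with $Df_i(t)$ surjective. In local coordinates, the maps $v\mapsto(f_i(t_r)-f_i(t))/r$ converge to $Df_i(t)$ in $C^1$ on compact sets. The images of $\lambda_t$ therefore converge in total variation. Indeed, after adjoining the projection on $\ker Df_i(t)$, the limit map is invertible. The change of variables formula then proves the claim for continuous compactly supported densities, which are dense in $L^1$.

Hence $\mathrm{Law}(f_i(t_r)\mid t)$ is, in mean, within $\varepsilon+o(1)$ of the law of $f_i(t)+rw$, with $w$ drawn from $\kappa_i(f_i(t))$. This last kernel is $\mathcal B^i$-measurable.

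Put $t'=t_r$, except when the density of $\mu$ vanishes at $t_r$. On that event, whose probability is at most $\|\mathrm{Law}(t_r)-\mu\|$, let $t'$ be an independent sample from $\mu$. This defines a transition, and by (3) its error is at most $2N\varepsilon+o(1)$. □

**Theorem 2** *Let $X$ be a smooth model in which each signal is linear or scalar. Then $X$ can be blurred. If $X$ is also regular, there is a constant $C$ such that, for $K\ge2$,*

$$e_K(X)\le\frac C{\log K},\qquad\text{and}\qquad e_K(X)\le C\,K^{-1/(2d)}\ \text{ if all signals are linear.}$$

Proof: Let $\zeta$ have a smooth, radial, compactly supported density on $\mathbb R^d$. Let $r$ be independent of $\zeta$, with $\log r$ uniform on an interval of length $R$. Let $\lambda$ be the law of $r\zeta$.

For a linear signal, $Df_i(t)\lambda$ does not depend on $t$. For a scalar signal it is the law of $|\nabla f_i(t)|\,r\zeta_1$, so that

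$$\|Df_i(t)\lambda-\mathrm{Law}(r\zeta_1)\|\le\min\big(1,\ \big|\log|\nabla f_i(t)|\big|/R\big).\tag{5}$$

Letting $R\to\infty$, Proposition 5 gives $b(X)=0$.

Suppose now that $X$ is regular. Let $X_\delta$ be obtained by rounding each signal, and the argument $x$ of $\xi$, to a grid of mesh $\delta$. Each of the $O(\delta^{-d})$ cubes meeting the support meets a bounded number of signal cells. Thus $X_\delta$ has $O(\delta^{-d})$ scenarios. By (2), $V_j(X)\le V_j(X_\delta)+C\delta$.

For the reverse inequality, apply Proposition 1 to the transition $t'=(x+r\zeta,\theta)$ from $X_\delta$ to $X$, corrected where the density vanishes as in Proposition 5. Suppose that $r$ takes values in $[r_0,r_1]$, with $r_1$ small. We have three estimates.

- By bounded variation and Lipschitz continuity, the first two terms of the error and the probability of the correction are $O(r_1)$.
- Given $t$ and $r$, the law of $f_i(x+r\zeta,\theta)$ is within $O(r)$ of that of $f_i(t)+rDf_i(t)\zeta$. This follows from the change of variables above, since the rescaled maps are now within $O(r)$ of their limit in $C^1$ and the density of $\zeta$ is smooth.
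- Rounding $f_i(t)$ changes the latter law by $O(\delta/r_0)$.

If all signals are linear, take $r=\sqrt\delta$. By (3), the error is $O(\sqrt\delta)$. Otherwise take $\log r$ uniform, with $r_0=\delta^{2/3}$ and $r_1=\delta^{1/3}$. By (3) and (5), the error is $O(1/\log(1/\delta))$. Choosing $\delta$ of order $K^{-1/d}$ ends the proof. □

In particular, any family of linear observations of a Gaussian vector can be blurred.

### 5.2 Lower bounds

Let $x$ be uniform on $\mathbb T^d$, and let $\theta$ be independent of $x$ and uniform on a finite set of integers. Let $A_\theta$ be nonsingular integer matrices. We use the norm $|\cdot|_\infty$, the associated distance on the torus, and the largest operator norm $L$ of the $A_\theta$. Consider the regular model with two agents

$$f_1=x,\qquad f_2=y\stackrel{\rm def}{=}A_\theta x,\qquad\xi=\big(Le^{2\pi\mathrm i x_1},\dots,Le^{2\pi\mathrm i x_d},\theta\big).\tag{6}$$

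Given $\theta$, the signal $y$ is uniform. Moreover $|\xi(x,\theta)-\xi(x',\theta)|\ge4L\operatorname{dist}(x,x')$.

For an integer $M\ge4L$, let $\Lambda\subset\mathbb T^d$ be the grid of mesh $1/M$. Each agent will be asked to report its signal, and the reports have to be consistent. For $a,a'\in\Lambda$, put

$$c(\xi(x,\theta),a,a')\stackrel{\rm def}{=}\begin{cases}1&\text{if }\operatorname{dist}(A_\theta a,a')>L/M,\\ \min(1,4L\operatorname{dist}(a,x))&\text{otherwise.}\end{cases}$$

This function is 1-Lipschitz on the range of $\xi$. Extend it to a 1-Lipschitz function on $\mathbb R^l$ with values in $[0,1]$. Let $j$ be the associated problem (4), whose decisions are two probability vectors on $\Lambda$. A *$K$-restriction* of $j$ is obtained by confining the first decision to the convex hull of $K$ probability vectors.

**Proposition 6** *(i) We have $V_j(X)\le2L/M$. For every model $Y$ with $K$ scenarios, there is a $K$-restriction $j'$ with $V_{j'}(Y)=V_j(Y)$. Consequently*

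$$V_{j'}(X)-2L/M\le|V_j(X)-V_j(Y)|+|V_{j'}(X)-V_{j'}(Y)|\le2\Delta(X,Y).\tag{7}$$

*(ii) Let $j'$ be any $K$-restriction and let $\varepsilon>V_{j'}(X)$. There are random vectors $v,w\in[-\frac12,\frac12]^d$, each of them independent of $\theta$, such that*

$$\mathbb P(|v|_\infty\le r)\le K(2r)^d\quad\text{for all }r>0,\qquad\mathbb P(|w-A_\theta v|_\infty>L/M)\le\varepsilon .$$

Proof: (i) If each agent reports the grid point nearest to its signal, the reports are consistent and the cost is at most $2L/M$. An optimal strategy for $Y$ uses at most $K$ decisions of the first agent. Take their convex hull.

(ii) Let $p^1,\dots,p^K$ define the restriction, and let $(p(x),q(y))$ have expected cost at most $\varepsilon$. Given $(x,\theta)$, draw $(a,a')$ from an optimal coupling in (4). Let $v$ and $w$ be the representatives of $a-x$ and $a'-y$ in $(-\frac12,\frac12]^d$.

Neither the law of $(x,a)$ nor that of $(y,a')$ depends on $\theta$, which proves the independence. Since $p(x)\le p^1+\dots+p^K$, Fubini's theorem gives the first inequality.

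With probability at least $1-\varepsilon$ we have $c<1$. On this event $|A_\theta v|_\infty<1/4$, so that $|w-A_\theta v|_\infty<3/4$. This vector is congruent to $a'-A_\theta a$, which is within $L/M\le1/4$ of $\mathbb Z^d$. Hence its norm is at most $L/M$. □

**Theorem 3** *Let $X$ be the model (6).*

*(i) If $d=1$, $\theta\in\{1,2\}$ and $A_\theta=\theta$, there are constants $0<c_0\le C$ such that*

$$\frac{c_0}{\log K}\le e_K(X)\le\frac C{\log K}\qquad(K\ge2).$$

*(ii) If $d=2$, $\theta\in\{1,\dots,k\}$ and*

$$A_\theta=\begin{pmatrix}1&4\theta\\4\theta&1+16\theta^2\end{pmatrix},$$

*then $e_K(X)\ge\frac12-\frac1k$ for every $K$. Moreover, every model with $K$ scenarios makes an error of at least $\frac12-\frac2k$ on some problem with at most $C_kK$ decision variables and a cost that is piecewise linear in them.*

Proof: (i) The upper bound is Theorem 2. For the lower bound we may assume that $K$ is large, since $e_K$ is nonincreasing. Let $Y$ have $K$ scenarios. Take $M=K^2$, and apply Proposition 6 with $\varepsilon=2\Delta(X,Y)+5/M$. Put

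$$F(z)=\log_2\max(|z|,20/M),\qquad G=(2\theta-3)\big(F(w)-F(v)-\tfrac12\big).$$

As $v$ and $w$ are each independent of $\theta$, we have $\mathbb E\,G=0$. Also $|G|\le\log_2M+\frac12$.

If $|v|>40/M$ and $|w-\theta v|\le2/M$, then $|w|/|v|$ is within $1/20$ of $\theta$, and $G\ge0.4$. The probability $q$ of the complementary event therefore satisfies

$$\frac{0.4}{1+\log_2M}\le q\le2\Delta(X,Y)+\frac5M+\frac{80K}M .$$

With $M=K^2$, this is the required bound.

(ii) Take any $K$-restriction $j'$, and take $\varepsilon,v,w$ as in Proposition 6. Put $\tau=L/M$, and define the cones

$$R_\theta=\{v:|v_1+4\theta v_2|<|v_2|\},\qquad S_\theta=\{w:|w_2-4\theta w_1|<2|w_1|\}.$$

The cones $R_\theta$ are pairwise disjoint, and so are the cones $S_\theta$. By independence,

$$\mathbb P(v\in R_\theta)\le1/k,\qquad\mathbb P(w\in S_\theta)\le1/k.$$

Let $z=A_\theta v$, so that $z_1=v_1+4\theta v_2$ and $z_2-4\theta z_1=v_2$. Suppose that

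$$v\notin R_\theta,\qquad|v|_\infty>(4k+3)^2\tau,\qquad|w-z|_\infty\le\tau.$$

Then $|v_2|\le|z_1|$ and $|v|_\infty\le(4k+1)|z_1|$. Hence $|z_1|>(4k+3)\tau$ and $|w_1|>(4k+2)\tau$. It follows that

$$|w_2-4\theta w_1|\le|z_1|+(4k+1)\tau\le|w_1|+(4k+2)\tau<2|w_1|,$$

that is, $w\in S_\theta$. A union bound gives $1\le2/k+4K(4k+3)^4\tau^2+\varepsilon$. Since $\varepsilon>V_{j'}(X)$ was arbitrary,

$$V_{j'}(X)\ge1-\frac2k-\frac{4(4k+3)^4L^2K}{M^2}.\tag{8}$$

Combine (7) and (8). Letting $M\to\infty$ gives the first assertion. Taking for $M$ a large multiple of $\lceil\sqrt K\rceil$ gives the second, since there are $2M^2$ decision variables. □

*Remark 4* Drawing the scenarios at random does not help in case (ii). Choose the extension of $c$ so that it factors through the projection on a fixed ball containing the range of $\xi$. It is then enough to consider models whose noise lies in that ball. For $\eta>0$, those with $K$ scenarios have a finite $\eta$-net for $\Delta$, of size $n$ independent of $M$, obtained by rounding weights and noise values.

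Let $j'$ be the $nK$-restriction spanned by optimal decisions for the models of the net. Then $V_{j'}(Y)\le V_j(Y)+2\eta$ for every $Y$ with $K$ scenarios. By (8), for large $M$ the errors on the two fixed problems $j$ and $j'$ add up to at least $1-2/k-3\eta$. Any random model with $K$ scenarios has at least half of this mean error on one of them.

The same comparison of two problems shows that Theorem 2 depends on convexity.

**Proposition 7** *Let $(x_1,x_2)$ be uniform on $\mathbb T^2$. Let three agents observe $x_1$, $x_2$ and $x_3=x_1+x_2$, and let $\xi=(2e^{2\pi\mathrm ix_m})_{m\le3}$. Over the problems with finite decision sets and costs in $[0,1]$ that are 1-Lipschitz in the noise, every finite model has worst-case error at least $1/16$.*

Proof: Let a model with $K$ scenarios have worst-case error $\varepsilon$. The agents choose points $a_i$ of the grid of mesh $1/M$, with $M\ge4$. The cost is 1 if $\operatorname{dist}(a_1+a_2,a_3)>2/M$, and $\min(1,8\max_i\operatorname{dist}(a_i,x_i))$ otherwise. It is extended to all noise values as before. The true value is at most $4/M$.

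Restrict the first agent to the $K$ decisions used by an optimal strategy of the finite model. As in (7), we obtain a strategy $(a_i(x_i))$ of expected cost at most $2\varepsilon+5/M$, in which $a_1$ takes at most $K$ values.

The displacements $v_i=a_i-x_i\in(-\frac12,\frac12]$ are atomless and pairwise independent, and the density of $v_1$ is at most $K$. When the cost is less than 1, we have $|v_1+v_2-v_3|\le2/M$.

Take an independent copy $v'$ and put $z=v-v'$. The signs of $z_1,z_2,-z_3$ are uniform and pairwise independent, so they are all equal with probability $1/4$. If they are equal and both costs are less than 1, then $|z_1|\le4/M$. This last event has probability at most $8K/M$. Therefore

$$1/4\le4\varepsilon+(10+8K)/M,$$

and we let $M\to\infty$. □

### 5.3 Invariant flags

We now locate the boundary between Theorems 2 and 3 in one family of models. Let $x$ have an almost everywhere positive density on $\Omega$, and let $\theta$ be independent of $x$ and uniform on a finite set of integers. Let $g_\theta$ be $C^1$ diffeomorphisms of $\Omega$, one of which is the identity. Consider the model

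$$f_1=x,\qquad f_2=g_\theta(x),\qquad\xi=(x,\theta),\tag{9}$$

where a torus is smoothly embedded in a Euclidean space.

A *flag* is an increasing chain of subspaces of $\mathbb R^d$, one of each dimension. An *invariant field* on flags (respectively on lines) is a measurable family $(\nu_x)$ of probability measures on the compact space of flags (respectively of lines) such that

$$Dg_\theta(x)\,\nu_x=\nu_{g_\theta(x)}\qquad\text{for all }\theta\text{ and almost all }x.$$

**Theorem 4** *Let $X$ be the model (9).*

*(i) If there is an invariant field on flags, then $X$ can be blurred.*

*(ii) If $X$ can be blurred, there is an invariant field on lines. If moreover the $g_\theta$ are affine, there is one on flags.*

*Thus, when $d\le2$ or the $g_\theta$ are affine, $e_\infty(X)=0$ if and only if there is an invariant field on flags.*

Proof: (i) Fix $\varepsilon>0$ and a compact set $Q\subset GL_d(\mathbb R)$ containing $Dg_\theta(x)$ with probability at least $1-\varepsilon$. The group $B$ of invertible upper triangular matrices is solvable, hence amenable. By Reiter's condition [7], for every compact $Q'\subset B$ there is a probability measure $\phi$ on $B$ with $\|A\phi-\phi\|\le\varepsilon$ for all $A\in Q'$. We take $Q'=B\cap O(d)\,Q\,O(d)$.

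Let $\lambda$ be the law of a standard Gaussian vector multiplied by an independent matrix of law $\phi$. It is absolutely continuous. For each flag $F$, choose measurably an orthogonal matrix $O_F$ sending the standard flag to $F$, and put $\lambda_F=O_F\lambda$. If $A\in Q$, then $O_{AF}^{-1}AO_F\in Q'$, so that $\|A\lambda_F-\lambda_{AF}\|\le\varepsilon$.

Put $\lambda_x=\int\lambda_F\,\nu_x(dF)$. The invariance of the field gives

$$\mathbb E\,\|Dg_\theta(x)\lambda_x-\lambda_{g_\theta(x)}\|\le2\varepsilon .$$

Proposition 5 applies, with $\kappa_1(x)=\kappa_2(x)=\lambda_x$.

(ii) Take transitions from $(x,\theta)$ to $(x',\theta')$ whose errors tend to zero. For the $n$-th one, put

$$m^n_x=\mathrm{Law}(x'\mid x),\qquad\kappa^n_y=\mathrm{Law}\big(g_{\theta'}(x')\mid g_\theta(x)=y\big).$$

Since $\mathbb P(\theta'\ne\theta)$, $\beta_1$ and $\beta_2$ tend to zero, $\|g_\theta m^n_x-\kappa^n_{g_\theta(x)}\|\to0$ in probability for each $\theta$. Pass to a subsequence along which this holds almost everywhere, and along which $m^n_x\to\delta_x$ weakly for almost every $x$. One of the $g_\theta$ is the identity, and all of them preserve null sets. Hence

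$$\|g_\theta m^n_x-m^n_{g_\theta(x)}\|\to0\qquad\text{for almost every }x.\tag{10}$$

Let $\nu^n_x$ be the law of the line spanned by $x'-x$, with $x'$ drawn from $m^n_x$. On the torus we use the representative in $(-\frac12,\frac12]^d$. The line is well defined because $m^n_x$ is absolutely continuous. By (10) and the differentiability of $g_\theta$,

$$Dg_\theta(x)\nu^n_x-\nu^n_{g_\theta(x)}\to0\quad\text{weakly, for almost every }x.\tag{11}$$

Fields of probability measures on a compact metric space $Z$ form a weak-star compact subset of the dual of $L^1(\Omega;C(Z))$. Both terms of (11) depend continuously on the field for this topology, the second one by a change of variables. Every cluster point of $(\nu^n)$ is therefore an invariant field.

If the $g_\theta$ are affine, draw $d$ independent displacements $x'-x$ instead of one. By absolute continuity they are almost surely linearly independent. Let $\nu^n_x$ be the law of the flag they generate. Small displacements are transformed exactly by $Dg_\theta$, so (10) again implies (11), and we conclude in the same way. □

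For nonlinear maps in dimension $d\ge3$, we have not proved that the condition on flags is necessary. On the torus, the affine case has an algebraic answer.

**Corollary 1** *In the model (9), let $\Omega=\mathbb T^d$, and let the $g_\theta$ be affine with linear parts $A_\theta\in GL_d(\mathbb Z)$. Then finite models approximate the values of $X$ uniformly if and only if the group $\Gamma$ generated by the $A_\theta$ has a solvable subgroup of finite index.*

Proof: The $g_\theta$ preserve Lebesgue measure. Averaging over $x$ shows that an invariant field on flags exists if and only if $\Gamma$ fixes a probability measure on flags. A virtually solvable group is amenable, so it fixes one.

Conversely, the stabilizer in $GL_d(\mathbb R)$ of a probability measure on flags is amenable [14]. If it contains the discrete group $\Gamma$, then $\Gamma$ is amenable and has no nonabelian free subgroup. By the Tits alternative [19], a finitely generated linear group with no such subgroup is virtually solvable. □
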